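# Model averaging for arbitrary regression procedures with responses missing at random: a sharp threshold for asymptotic optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when $M$ arbitrary regression procedures, fitted to the same data with responses missing at random, can be combined in an asymptotically optimal way. The loss is the squared error at the units with missing responses. The conditional means and error variances are bounded. The selection probabilities $\pi_i$ are either known, or known up to a bounded odds ratio and estimated uniformly consistently with error probability $O(1/n)$. Nothing is assumed about the procedures. We construct an estimator, not confined to their convex hull, whose loss is at most $1+o_p(1)$ times that of their best convex combination whenever the latter is of larger order than a threshold $t_n$. Apart from a truncation of small probabilities, $t_n=M\{\sum_i(1-\pi_i)/\pi_i\}^{1/2}$. For all selection probabilities with a diverging expected number of missing responses, this condition is also necessary in the worst case over procedures and error distributions. The proof of necessity uses discrete errors. For model selection, $M$ is replaced by $\log(eM)$.

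**Keywords** Missing at random · Model averaging · Asymptotic optimality · Black-box procedures · Lower bounds

## 1 Introduction

An analyst who is unsure which regression method to use can fit several and average them. The usual justification is asymptotic optimality: the resulting loss is, to first order, no larger than that of the best weighted average of the fits, which is called the oracle. Hansen (2007), Wan et al. (2010) and Liu and Okui (2013) proved this for least squares fits. In applications, however, the candidates often involve variable screening, tree ensembles or neural networks, and little is known about how they depend on the data.

Responses are also frequently missing, and a main use of the fitted regression is then to predict them. We consider responses that are missing at random (MAR), meaning that the chance of observing a response depends only on the covariates.

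Wei et al. (2021) proved asymptotic optimality under MAR for inverse probability weighted least squares fits. Besides restrictions on dimensions and leverages, they assumed in their Condition (C6) that the oracle risk grows faster than $\sqrt n$. They asked for an extension to more complex models, and for a theory that allows preliminary dimension reduction. Later papers treat further particular families (Wei and Wang 2021; Liang and Wang 2023).

With complete data, the available results are of two kinds. Those that compete with the candidates fitted to the *whole* sample restrict the candidates. They must be affine (Leung and Barron 2006; Bellec 2018; Peng 2026), or Lipschitz under Gaussian errors (Bellec and Zhang 2021), or convergent to limits at given rates (Zhang and Liu 2023). Those that allow arbitrary candidates compete with fits to a *part* of the sample (Yang 2001; van der Laan et al. 2007; Maillard et al. 2021). Dagdoug and Haziza (2026) apply such cross-validated aggregation to item nonresponse. Luo and Barber (2024) show that black-box tests have little power to compare algorithms at the available sample size.

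The gap between the two kinds of result is real. Suppose that the responses are noiseless signs and exactly one is missing. One procedure fills it in so that the product of the signs is $1$, and another so that it is $-1$. The oracle makes no error, but no estimator can tell which procedure is right.

In this article, we show that independent nonresponse closes this gap, and we determine how far it does so. Under the conditions summarized in the abstract, Theorem 1 bounds the loss of our estimator by $1+\varepsilon$ times the realized oracle loss plus $O_p(t_n)$, whatever the candidates. Theorem 2 shows that for discrete errors no estimator has a remainder of smaller order, even if $1+\varepsilon$ is replaced by an arbitrarily large constant. Together they give a necessary and sufficient condition for asymptotic optimality. For a bounded number of candidates and selection probabilities bounded away from zero and one, it is Condition (C6). We know of no earlier characterization of this kind.

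Hiding a few more responses hardly changes the distribution of the data, although it may completely change an unstable fit. If responses are hidden one after another, the data sets therefore form a nearly stationary process. By a recurrence argument in the manner of Kac (1947), a loss level reached on the actual data is very likely reached again on one of the reduced data sets, and there the hidden responses are available for validation. Validation on slightly degraded data is a known device (Oliveira et al. 2024). The recurrence argument is what carries the comparison back to the fits on the actual data.

Section 2 sets out the framework and the estimator. Section 3 states the results, Sect. 4 gives examples, and Sect. 5 discusses what remains open. The proofs are in the Appendix.

## 2 Model framework and estimation procedure

### 2.1 Model framework

We condition on the fully observed covariates throughout. Let
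$$Y_i=\mu_i+e_i,\qquad Ee_i=0,\qquad P(\delta_i=1)=\pi_i\in(0,1),\qquad i=1,\dots,n,\tag{1}$$
where $\delta_i$ indicates that $Y_i$ is observed. Under independent sampling and MAR, the variables $e_1,\dots,e_n,\delta_1,\dots,\delta_n$ are independent. The data are $D=\{(\delta_i,\delta_iY_i)\}_{i\le n}$. Write $\nu_n=\sum_i(1-\pi_i)$ for the expected number of missing responses.

A candidate procedure is any measurable map $D\mapsto\hat\mu_{(m)}(D)\in\mathbb R^n$. It may use all the covariates, screen them, impute, or tune itself. Random seeds are held fixed. There are $M\ge2$ candidates, and $\hat\mu(\omega)=\sum_m\omega_m\hat\mu_{(m)}$. For $1\le k\le M$, let
$$\mathscr H_k=\Big\{\omega\in[0,1]^M:\ \sum_m\omega_m=1,\ \text{at most $k$ weights are nonzero}\Big\}.$$
Thus $k=M$ is ordinary model averaging and $k=1$ is model selection. All these objects may depend on $n$.

Given loss weights $a_i$, the loss and risk of an estimator $f$ are
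$$L(f)=\sum_{i=1}^na_i(1-\delta_i)(f_i-\mu_i)^2,\qquad R(f)=EL(f).\tag{2}$$
The oracle loss and oracle risk are
$$L^*=\min_{\omega\in\mathscr H_k}L\{\hat\mu(\omega)\},\qquad \xi_n=\inf_{\omega\in\mathscr H_k}R\{\hat\mu(\omega)\}\ge EL^*.\tag{3}$$
The choice $a_i=1$ gives the squared error at the units with missing responses. The choice $a_i=1/(1-\pi_i)$ gives a risk over all $n$ units,
$$R(f)=\sum_{i=1}^nE\{f_i(D^{-i})-\mu_i\}^2,\tag{4}$$
where $D^{-i}$ is $D$ with the $i$th response marked as missing.

Put $d=k\log(eM/k)$, so that $d\ge k$ and $\binom Mk\le e^d$. The *threshold* $t_n$ is the positive solution of
$$t=\sum_{i=1}^n(1-\pi_i)\min\Big\{1,\frac{d^2}{t\pi_i}\Big\}.\tag{5}$$
It exists and is unique because the right side is positive, continuous and nonincreasing in $t$. If the truncation at $1$ is inactive, $t_n$ is $d$ times the standard deviation of $\sum_i\delta_i/\pi_i$.

### 2.2 Estimation procedure

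The procedure uses a bound $B$ on the means and error standard deviations, and nonrandom working probabilities $q_i\in(0,1)$. It also uses estimates $\hat w_i$, computed from the indicators and covariates, of
$$w_i=a_i\frac{(1-\pi_i)q_i}{\pi_i(1-q_i)}.\tag{6}$$
If the $\pi_i$ are known, take $q_i=\pi_i$ and $\hat w_i=a_i$. If they are unknown but bounded away from zero and one, take $q_i=1/2$ and substitute estimates in (6).

Let $\bar t$ solve (5) with $q_i$ in place of $\pi_i$, and set
$$s=\bar t/d,\qquad I=\{i:q_i\ge d^2/\bar t\},\qquad \rho_i=\frac{1-q_i}{s\,q_i}.\tag{7}$$
Units outside $I$ are predicted by $0$. Give each respondent $i\in I$ an independent exponential clock $\tau_i$ of rate $\rho_i$. Let $D(u)$ be the data after hiding every response with $\tau_i\le u$, so that $D(0)=D$. Let $U(u)$ be the set of units in $I$ whose responses are unavailable in $D(u)$. As time runs backward from $u$ to $u'<u$, the responses in
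$$V(u',u)=U(u)\setminus U(u')$$
are revealed.

Compute the $\hat w_i$ from $D(1)$ and start with $f^{(0)}=0$. For $j=1,2,\dots$, put $h_j=4^{-j}$ and carry out three steps.

*Step 1.* Fit all candidates to each of $D(h_j),D(2h_j),\dots,D(2^jh_j)$.

*Step 2.* Divide $(h_j/2,h_j]$ into $4^j$ equal intervals. Choose an interval $(u',u]$, a data set from Step 1, and $k$ of the candidates. Let $v_i\in\mathbb R^k$ contain their predictions for unit $i$, and let $V=V(u',u)$. For $i\in U(u')$, define
$$\Sigma_i=\sum_{r\in V\cup\{i\}}\hat w_rv_rv_r^\top,\qquad g_i=(1-\hat w_iv_i^\top\Sigma_i^+v_i)\;v_i^\top\Sigma_i^+\sum_{r\in V}\hat w_rv_rY_r,\tag{8}$$
where $^+$ denotes the Moore–Penrose inverse. Clip $g_i$ to $[-B,B]$ and set the other coordinates to $0$. Making all possible choices gives a list $G_j$ of at most $8^je^d$ vectors.

*Step 3.* Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ and $\eta_j=2^{-j}/(20\kappa^2B^2)$, with $\kappa$ from Condition (A2) below. Define
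$$T(f,g)=\sum_{i\in V(h_j/4,\,h_j/2)}\psi\big(\eta_j\hat w_i\{(Y_i-f_i)^2-(Y_i-g_i)^2\}\big).\tag{9}$$
Append $f^{(j-1)}$ to the list. Give it penalty $0$, and give every member of $G_j$ the penalty $\gamma_j=4d+16j$. With $f$ and $g$ ranging over the enlarged list, choose
$$f^{(j)}\in\arg\min_f\max_g\{T(f,g)+\operatorname{pen}(f)-\operatorname{pen}(g)\}.\tag{10}$$

Once $h_j$ is below the smallest clock, $T=0$ and $f^{(j)}$ no longer changes. Its final value is our estimator $\tilde\mu$ on $I$.

Formula (8) is a weighted version of the predictor of Forster and Warmuth (2002); see also Mourtada et al. (2022). The function $\psi$ is from Catoni (2012), and (10) follows Audibert and Catoni (2011) and Baraud et al. (2017). Keeping an estimate until there is significant evidence against it is the idea of Lepskii (1990).

## 3 Theoretical properties

We use the following conditions, in which $B>0$ and $\kappa\ge1$ do not depend on $n$.

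(A1) $|\mu_i|\le B$ and $Ee_i^2\le B^2$ for all $i$.

(A2) $1\le a_i\le\kappa$ and $\kappa^{-1}\le\pi_i(1-q_i)/\{q_i(1-\pi_i)\}\le\kappa$ for all $i$.

(A3) The $\hat w_i$ take values in $[\kappa^{-1},\kappa^2]$, and $P\{\max_i|\log(\hat w_i(D)/w_i)|>\varepsilon\}=O(1/n)$ for each fixed $\varepsilon>0$.

The first theorem shows that a remainder of order $t_n$ can be achieved.

**Theorem 1** *Suppose that (A1)–(A3) hold. For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, $B$, $\kappa$ and the constants in (A3), such that for all $n$, $M$, $k$ and all candidate procedures,*
$$P\{L(\tilde\mu)>(1+\varepsilon)L^*+Ct_n\}\le\varepsilon,\tag{11}$$
$$R(\tilde\mu)\le(1+\varepsilon)EL^*+Ct_n.\tag{12}$$

The second shows that it cannot be reduced. In the lower bounds, an estimator may be randomized and may know the selection probabilities, the error distributions and the definitions of the candidates.

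**Theorem 2** *Let $K\ge1$. There is $c=c(K,B,\kappa)>0$ with the following property. Take any $n$, $M$, $k$, $\pi_i\in(0,1)$ and $a_i\in[1,\kappa]$ with $t_n\ge1$, and any discrete error distributions. Then there are $M$ candidates such that, for every estimator $f$, each of the following holds for some $\mu\in[-B,B]^n$:*
$$P\{L(f)\ge KL^*+ct_n\}\ge c,\qquad\qquad R(f)\ge K\xi_n+ct_n.\tag{13}$$

These results characterize how large the oracle loss must be for asymptotic optimality to be attainable.

**Corollary 1** *Suppose that (A2) and (A3) hold, $\nu_n\to\infty$, and $0<x_n\le B^2\nu_n/8$. The following are equivalent.*

*(i) $t_n/x_n\to0$.*

*(ii) For every sequence of candidates, some estimator $f$ satisfies $L(f)/L^*\le1+o_p(1)$ under every sequence of means and error distributions for which (A1) holds and $P(L^*\ge x_n)\to1$.*

*(iii) For every sequence of candidates, some estimator $f$ satisfies $R(f)/\xi_n\le1+o(1)$ under every sequence of means and error distributions for which (A1) holds and $\xi_n\ge x_n$.*

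The construction for Theorem 2 stores information in the fine digits of the means. A polynomial threshold remains without this device, even for errors with smooth densities.

**Theorem 3** *Let $M=2$, $\pi_i=1/2$ and $a_i=1$, and let the errors have any distributions with $|e_i|<B$. There is an absolute constant $c>0$ such that, for all large $n$, there are two candidates computable in polynomial time with the following property. For every estimator $f$, some $\mu\in\{-B,B\}^n$ satisfies*
$$R(f)\ge(1+c)\xi_n+cB^2n^{1/3}.$$

**Remark 1** For known selection probabilities and $a_i=1$, Conditions (A2) and (A3) hold with $\kappa=1$, however close the $\pi_i$ are to zero or one. Condition (A3) does not ask the estimation error to shrink at any rate. For example, take a correct parametric model with a compact parameter set, uniformly Lipschitz in its parameter $\alpha$ and bounded away from zero and one. Suppose that $n^{-1}\sum_i\{\pi_i(\alpha)-\pi_i\}^2$ is bounded away from zero outside each neighborhood of the true parameter. Hoeffding's inequality on a finite net then gives (A3) for the clipped maximum likelihood weights.

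**Remark 2** The ratios in Corollary 1 are one-sided because $\tilde\mu$ may do better than the oracle. The necessity statement concerns the worst candidates, and special families may need less. The candidates in Theorem 2 take values in $[-kB,kB]$.

**Remark 3** The loss (2) never scores a prediction that uses the unit's own response. Under (A1), this restriction is unavoidable. Random means $\pm B$ without errors produce the same data as zero means with errors $\pm B$. On the observed units, the candidate $Y_i$ is exact in the first case and the candidate $0$ is exact in the second.

## 4 Examples

**Example 1** Let the $\pi_i$ be bounded away from zero and one. Then $t_n\asymp\min(n,d\sqrt n)$. Averaging arbitrary procedures is asymptotically optimal in risk when $M\sqrt n/\xi_n\to0$, and selecting among them is when $\sqrt n\log M/\xi_n\to0$.

To compare with Wei et al. (2021), take $a_i=1/(1-\pi_i)$. Their oracle risk $\xi_\pi$ refers to the fits $\mathbf P(\omega)Z$, where $Z_i=\delta_iY_i/\pi_i$ and $\mathbf P(\omega)$ is an average of projection matrices. Hiding response $i$ changes the $i$th fitted value by $\mathbf P_{ii}(\omega)Z_i$. Under their leverage condition $\mathbf P_{ii}(\omega)=O(n^{-1/2})$, formula (4) gives $|\xi_n^{1/2}-\xi_\pi^{1/2}|=O(1)$. For bounded $M$, our condition is therefore their (C6), namely $n\xi_\pi^{-2}\to0$. In this setting, that growth condition suffices for all candidates, including those that first reduce the dimension, and it cannot be weakened at this level of generality.

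**Example 2** Let $\pi_i=\{i/(n+1)\}^\beta$ be known, with $a_i=1$ and $M$ fixed. Solving (5) gives $t_n\asymp\sqrt n$ for $0<\beta<1$, $t_n\asymp(n\log n)^{1/2}$ for $\beta=1$, and $t_n\asymp n^{\beta/(1+\beta)}$ for $\beta>1$. Mild failures of overlap thus leave the threshold unchanged.

**Example 3** Let $\pi_i\ge1/2$ be known and $a_i=1$. Then $t_n\asymp\min(\nu_n,d\sqrt{\nu_n})$. When the oracle loss is of order $\nu_n\to\infty$, optimal averaging can be guaranteed exactly when $M^2=o(\nu_n)$. The limit is set by the number of *missing* responses, however many responses are observed.

## 5 Discussion

Under (A1)–(A3), the threshold (5) decides whether asymptotic optimality can be guaranteed for arbitrary procedures. Three limitations remain.

First, the exact lower bound is proved for discrete errors. For general errors with $|e_i|<B$, Theorems 1 and 3 leave a gap between $n^{1/3}$ and $n^{1/2}$. For Gaussian errors of fixed variance, Theorem 1 applies, but we do not know whether its condition is necessary.

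Second, $\tilde\mu$ combines fits to slightly reduced data. We have not shown that the same threshold is attained by an estimator of the form $\hat\mu(\hat\omega)$.

Third, the constants were chosen to simplify the proofs, and we report no numerical study. Each candidate is refitted $O_p(\sqrt n)$ times, and a practical version would need tuning.

## Appendix

In the lemmas, $C$ denotes constants depending only on $B$ and $\kappa$. By (A2), both $\pi_i/q_i$ and $(1-\pi_i)/(1-q_i)$ lie in $[\kappa^{-1},\kappa]$. The right sides of the equations for $t_n$ and $\bar t$ are therefore within a factor $\kappa^2$ of each other. Monotonicity gives $\kappa^{-2}t_n\le\bar t\le\kappa^2t_n$. Equation (5) also gives $t_n\ge\min(\nu_n,\sqrt{\nu_n})$.

Since $\sum_{i\notin I}(1-q_i)\le\bar t$, the units outside $I$ contribute at most $C\bar t$ to the risk. If $I$ is empty, Theorem 1 follows from Markov's inequality. We therefore assume that $I$ is not empty, in which case (5) and (7) give
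$$s\ge1,\qquad \rho_i\le1\quad(i\in I),\qquad \sum_{i\in I}\frac{1-q_i}{q_i}\le s^2,\qquad \frac{\pi_i\rho_i}{1-\pi_i}=\frac{a_i}{sw_i}\le\frac\kappa s.\tag{14}$$
Write $\pi_i(u)=\pi_ie^{-\rho_iu}$ for $i\in I$. The proof of Theorem 1 uses four lemmas.

**Lemma 1** *Let $A$ be an event defined by the path $\{D(v)\}_{v\ge0}$, and let $A^u$ be the same event for the path $\{D(u+v)\}_{v\ge0}$. For $0\le u\le1$,*
$$P(A^u)\le CP(A)^{0.95},\qquad P(A)\le CP(A^u)^{0.95}.$$

**Proof of Lemma 1** The clocks are memoryless, so the path is a time-homogeneous Markov process. The law of $D(u)$ is that of $D(0)$ with $\pi_i$ replaced by $\pi_i(u)$ on $I$. The shifted path thus has density $\Lambda=\prod_{i\in I}\Lambda_i$ with respect to the original path, where
$$\Lambda_i=\delta_ie^{-\rho_iu}+(1-\delta_i)\frac{1-\pi_i(u)}{1-\pi_i}.$$
The factors are independent and have mean one. By (14), they lie in $[e^{-1},1+\kappa]$ and
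$$\sum_{i\in I}\operatorname{Var}\Lambda_i\le\sum_{i\in I}\{\pi_i\rho_i^2+(1-\pi_i)\kappa^2/s^2\}\le\kappa+\kappa^3.$$
For $r\in\{20,-19\}$, Taylor's formula gives $E\Lambda_i^r\le1+C\operatorname{Var}\Lambda_i$, and hence $E\Lambda^r\le C$. Now apply Hölder's inequality to $P(A^u)=E(\Lambda1_A)$ and to $P(A)=E\{(\Lambda1_A)^{0.95}\Lambda^{-0.95}\}$. □

Let $\ell(u)$ be the oracle loss in (3) when $D(u)$ is treated as the data, both for fitting and for deciding which units are missing. Thus $\ell(0)=L^*$.

**Lemma 2** *For all $x\ge0$ and $j\ge1$,*
$$P\Big\{L^*\le x<\min_{1\le l\le2^j}\ell(lh_j)\Big\}\le C\{2^{-j}P(L^*>x)\}^{0.9}.$$

**Proof of Lemma 2** Call the event $A$. Its shifts $A^{lh_j}$, $0\le l<2^j$, are disjoint. Indeed, for $l<l'$ the earlier shift requires $\ell(l'h_j)>x$, and the later one requires $\ell(l'h_j)\le x$. Each shift also implies $\ell(2^jh_j)>x$. So one of them has probability at most
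$$2^{-j}P\{\ell(2^jh_j)>x\}\le C2^{-j}P(L^*>x)^{0.95},$$
by the first inequality of Lemma 1. The second inequality finishes the proof. □

Let $\mathscr F_u$ be generated by $\{D(v):v\ge u\}$, and let $0\le u'<u\le1$. Given $\mathscr F_u$, the units of $U(u)$ enter $V(u',u)$ independently, with probabilities
$$p_i=\frac{\pi_i(u')-\pi_i(u)}{1-\pi_i(u)}.$$
Their errors keep their original joint law and are independent of these inclusions.

Put $\hat a_i=a_i\hat w_i/w_i$, which is $\mathscr F_1$-measurable, and $\Delta=(u-u')/s$. By (14), the numerator of $p_i$ is between $e^{-u}$ and $1$ times $\pi_i\rho_i(u-u')$. The denominator is between $1$ and $e^{\kappa u}$ times $1-\pi_i$. Therefore
$$e^{-(1+\kappa)u}\Delta\,\hat a_i\le\hat w_ip_i\le\Delta\,\hat a_i.\tag{15}$$
Define
$$\hat L_u(f)=\sum_{i\in U(u)}\hat a_i(f_i-\mu_i)^2,$$
which is nondecreasing in $u$.

**Lemma 3** *A vector $g\in G_j$ built on the interval $(u',u]$ satisfies*
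$$E\{\hat L_{u'}(g)\mid\mathscr F_u\}\le(1+C4^{-j})\min_{\theta\in\mathbb R^k}\hat L_u\{(v_i^\top\theta)_i\}+C16^j\bar t.$$

**Proof of Lemma 3** We use the leave-one-out argument of Forster and Warmuth (2002). Condition on $\mathscr F_u$, which fixes the $v_i$. Clipping reduces the loss, so we omit it. Write $g_i(V)$ for (8).

Regress $y_i=\hat w_i^{1/2}Y_i$ on $\hat w_i^{1/2}v_i$ over $i\in V$. Let $F_i$ be the fitted values and $b_i$ the leverages, and put $F_i'=F_i-b_iy_i$. Then $\hat w_i^{1/2}g_i(V\setminus\{i\})=(1-b_i)F_i'$, and
$$\{y_i-(1-b_i)F_i'\}^2-(y_i-F_i)^2=(2b_i-b_i^2)(y_i^2-F_i'^2)\le2b_iy_i^2.$$
Consequently, for every $\theta$,
$$\sum_{i\in V}\hat w_i\{Y_i-g_i(V\setminus\{i\})\}^2\le\sum_{i\in V}\hat w_i(Y_i-v_i^\top\theta)^2+2\sum_{i\in V}b_iy_i^2.$$
Take expectations. The error variances cancel because $g_i(V\setminus\{i\})$ does not involve $e_i$. The leverages do not depend on the errors in $V$, and they sum to at most $k$. Hence
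$$E\sum_{i\in V}\hat w_i\{g_i(V\setminus\{i\})-\mu_i\}^2\le\sum_{i\in U(u)}\hat w_ip_i(v_i^\top\theta-\mu_i)^2+4\kappa^2B^2k.$$
By independence of the inclusions, the left side equals
$$E\sum_{i\in U(u')}\frac{\hat w_ip_i}{1-p_i}\{g_i(V)-\mu_i\}^2.$$
The lemma follows from (15), since $u\le4^{-j}$, $\Delta=16^{-j}/(2s)$ and $ks\le\bar t$. □

**Lemma 4** *There is a random variable $\Gamma\ge0$ with $E\Gamma\le C\bar t$ such that, simultaneously for all $j\ge1$,*
$$\hat L_0(\tilde\mu)\le(1+C2^{-j})\min_{g\in G_j}\hat L_{h_j/2}(g)+C16^j\bar t+\Gamma.$$

**Proof of Lemma 4** Consider Step 3 at stage $j$, and condition on $\mathscr F_{h_j/2}$. Write $\eta=\eta_j$ and $\zeta=2^{-j}$, and let
$$Q(f)=\sum_{i\in U(h_j/2)}\hat w_ip_i(f_i-\mu_i)^2.$$
For $X_i=\hat w_i\{(Y_i-f_i)^2-(Y_i-g_i)^2\}$, Condition (A1) gives
$$EX_i^2\le20B^2\hat w_i^2(f_i-g_i)^2\le40\kappa^2B^2\hat w_i\{(f_i-\mu_i)^2+(g_i-\mu_i)^2\}.$$
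Since $e^{\psi(x)}\le1+x+x^2/2$, independence yields
$$Ee^{T(f,g)}\le\exp[\eta\{(1+\zeta)Q(f)-(1-\zeta)Q(g)\}].$$
Let $Z$ be the maximum, over pairs in the enlarged list, of $T(f,g)-\eta\{(1+\zeta)Q(f)-(1-\zeta)Q(g)\}$. That list has at most $9^je^d$ members, so $P(Z>z)\le81^je^{2d-z}$. Thus $Z_j=(2Z-\gamma_j)_+$ satisfies
$$EZ_j\le2\cdot81^je^{-8j}\le2\cdot32^{-j}.\tag{16}$$

Put $S(f)=\eta(1-\zeta)Q(f)+\operatorname{pen}(f)$, and let $g^*$ minimize $S$. At $f=g^*$, the maximum in (10) is at most $2\zeta\eta Q(g^*)+Z$. At $f=f^{(j)}$, it is at least $S(f^{(j)})-S(g^*)-2\zeta\eta Q(g^*)-Z$, as we see by taking $g=g^*$ and using $T(f,g)=-T(g,f)$. Since $\zeta\le1/2$, it follows that
$$S(f^{(j)})\le(1+8\zeta)\min_gS(g)+\gamma_j+Z_j.$$
Comparing with a member of $G_j$ gives
$$Q(f^{(j)})\le(1+8\zeta)\min_{g\in G_j}Q(g)+2(6\gamma_j+Z_j)/\eta.$$
Comparing with $f^{(j-1)}$ gives
$$Q(f^{(j)})\le(1+8\zeta)Q(f^{(j-1)})+2Z_j/\eta.$$
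The last inequality is trivial if $f^{(j-1)}$ is retained. Otherwise the penalty of $f^{(j)}$ cancels $\gamma_j$.

Now use (15), where $1/(\eta\Delta)\le C8^js$. Set $\lambda_j=\hat L_{h_j/2}(f^{(j)})$ and $\Gamma_j=C8^jsZ_j$. By the monotonicity of $\hat L_u$,
$$\lambda_j\le(1+C2^{-j})\min_{g\in G_j}\hat L_{h_j/2}(g)+C16^j\bar t+\Gamma_j,$$
$$\lambda_j\le(1+C2^{-j})\lambda_{j-1}+\Gamma_j\qquad(j\ge2).$$
Also $\hat L_0(\tilde\mu)\le\lambda_r$ for all large $r$. Use the first inequality at stage $j$ and the second at all later stages. This proves the claim with $\Gamma=C\sum_j\Gamma_j$, and (16) gives $E\Gamma\le Cs\le C\bar t$. □

**Proof of Theorem 1** We always have $R(\tilde\mu)\le4\kappa B^2\nu_n\le4\kappa B^2\sqrt n\,t_n$, so it suffices to consider large $n$. Let $\Omega\in\mathscr F_1$ be the event that the weights computed from $D(1)$ satisfy $\max_i|\log(\hat w_i/w_i)|\le\varepsilon$. By (A3) and Lemma 1, $P(\Omega^c)=O(n^{-1/2})$.

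For $x\ge32\bar t$, let $j$ be the largest integer with $32^j\bar t\le x$. Then $16^j\bar t\le2^{-j}x$ and $2^{-j}\le2(\bar t/x)^{1/5}$.

Suppose that $\Omega$ occurs and that $\ell(lh_j)\le x$ for some $1\le l\le2^j$. This event belongs to $\mathscr F_{h_j}$. Choose such an $l$, together with $k$ candidates containing the support of a minimizing weight vector. Step 2 builds $4^j$ vectors from this choice, on successive intervals. By Lemma 3 and monotonicity, each has conditional expected loss $\hat L_{u'}$ at most $y=(1+C2^{-j})e^\varepsilon x$.

By Markov's inequality, each of these losses is at most $(1+2^{-j})y$ with conditional probability at least $2^{-j-1}$. The probability that all $4^j$ attempts fail is thus at most $\exp(-2^{j-1})$. If one succeeds, Lemma 4 gives
$$L(\tilde\mu)\le e^{2\varepsilon}(1+C2^{-j})x+\Gamma',$$
where $\Gamma'$ is $e\Gamma$ plus the loss outside $I$. Note that $E\Gamma'\le C\bar t$.

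Put $W=e^{-3\varepsilon}\{L(\tilde\mu)-\Gamma'\}1_\Omega$. Choose $K_0\ge32$ so large that $1+C2^{-j}\le e^\varepsilon$ whenever $x\ge K_0\bar t$. For such $x$, the preceding argument and Lemma 2 show that
$$P(L^*\le x<W)\le C(\bar t/x)^{0.18}P(L^*>x)^{0.9}+\exp\{-(x/\bar t)^{1/5}/4\}.\tag{17}$$

To prove (11), let $K\ge K_0$ and $x_r=K\bar te^{r\varepsilon}$ for $r=0,1,\dots$. If $W>e^\varepsilon\max(L^*,K\bar t)$, then $L^*\le x_r<W$ for some $r$. Summing (17) gives
$$P\{W>e^\varepsilon\max(L^*,K\bar t)\}\le C\varepsilon^{-1}K^{-0.18}.$$
Take $K$ large, apply Markov's inequality to $\Gamma'$, and add $P(\Omega^c)$. This yields (11) after rescaling $\varepsilon$.

To prove (12), we may assume that $EL^*<\infty$. Insert $P(L^*>x)\le EL^*/x$ in (17) and integrate:
$$E(W-L^*)_+=\int_0^\infty P(L^*\le x<W)\,dx\le(K_0+C)\bar t+C(EL^*)^{0.9}\,\bar t^{\,0.1}.$$
By Young's inequality, this is at most $\varepsilon EL^*+C_\varepsilon\bar t$. Finally, $L(\tilde\mu)$ is at most $4\kappa B^2$ times the number of missing responses, whose variance is at most $\nu_n$. Hence
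$$E\{L(\tilde\mu)1_{\Omega^c}\}\le C\{\nu_nP(\Omega^c)+\sqrt{\nu_n}\}=O(\bar t),$$
where we used $\nu_n\le n$, $\bar t\ge1$ and $t_n\ge\min(\nu_n,\sqrt{\nu_n})$. Combining these bounds and rescaling $\varepsilon$ proves (12). □

**Proof of Theorem 2** We use a random set system modeled on that of Talagrand (1996), and share bits among its sets as in Ito et al. (1989). Write $t=t_n$.

*The sets.* Order the units so that $\pi_1\le\dots\le\pi_n$. Let $G$ be the shortest initial segment with $\sum_{i\in G}(1-\pi_i)\ge\nu_n/2$. Put $r_i=(2d)^{-1}\min\{1,d^2/(t\pi_i)\}$ on $G$ and $r_i=0$ elsewhere. The minimum is nonincreasing in $i$, so (5) and the bound $\pi_ir_i\le d/(2t)$ give
$$r_i\le\frac1{2d},\qquad\frac t{4d}\le\sum_i(1-\pi_i)r_i\le\frac t{2d},\qquad\sum_i\pi_i(1-\pi_i)r_i^2\le\frac14.\tag{18}$$
Let $k'=\min(k,\lfloor M/2\rfloor)$, $b=\lfloor\log_2(M/k')\rfloor$ and $J=\min(k'b,\lfloor d\rfloor)$. Since $k'\ge k/3$ and $b\ge\log(eM/k)/3$, we have $d/9\le J\le d$.

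Let $\lambda\in(0,1)$ be a small constant. For each of $J$ colors, independently draw a Poisson number of sets with mean $\lambda/\prod_i(1-\pi_ir_i)$. Each set contains each unit $i$ independently with probability $r_i$. List all the sets as $\mathscr T=(T_1,T_2,\dots)$.

*The means.* Attach independent fair bits $z_l$ to the sets. Put $\mu_i=0$ outside $G$, and for $i\in G$ put
$$\mu_i=\frac B2(-1)^{\sum_{l:i\in T_l}z_l}+\gamma\sum_{l:i\in T_l}2^{-l}z_l.$$
The errors are discrete, and different bit patterns give different values of the last sum. So for all but countably many $\gamma\in(0,B/2)$, each $Y_i$ determines all the bits $z_l$ with $i\in T_l$. Fix such a $\gamma$.

Call a set *hidden* if it contains no respondent. Call a unit *covered* if it lies in a hidden set. A covered unit is *good* if it lies in exactly one hidden set and no other set of that color is hidden. Other covered units are *bad*.

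The data determine the bits of all sets that are not hidden, and hence the means of all uncovered units. The hidden bits remain independent and fair. Flipping one changes the mean of each unit in its set by at least $3B/4$. So a covered mean has conditional variance at least $B^2/8$.

*The candidates.* The *parity* of a color is the sum modulo $2$ of the bits of its sets. Given this parity, the data determine the means of the good units of that color. Divide the colors into $k'$ groups of size at most $b$. Define one candidate for each group and each guess of its parities. It predicts

- the true mean at uncovered units;
- $k'$ times the mean implied by the guess at the good units of its group;
- zero elsewhere.

There are at most $k'2^b\le M$ candidates, and we repeat some if needed. Let $\omega(z)\in\mathscr H_k$ give weight $1/k'$ to the correct guess in each group. Then $\hat\mu\{\omega(z)\}$ is exact except at bad units, where it is zero. The vector $\omega(z)$ does not depend on $\delta$ or on the errors.

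*Counting.* Let $N_1$ be the total size of the hidden sets. Let $N_2$ be the sum of $|T_l\cap T_{l'}|$ over ordered pairs $l\ne l'$ of hidden sets. Let $N_3$ be the sum of $|T_l|$ over such pairs of the same color. The number of covered units is between $N_1-N_2$ and $N_1$, and at most $N_2+N_3$ units are bad.

Given $\delta$, the numbers of hidden sets of the different colors are independent Poisson variables with mean $\lambda\Lambda$, where now
$$\Lambda=\prod_i\frac{(1-r_i)^{\delta_i}}{1-\pi_ir_i}.$$
Each hidden set contains each missing unit $i$ independently with probability $r_i$. We have $E\Lambda=1$, and (18) gives
$$E\Lambda^2=\prod_i\Big\{1+\frac{\pi_i(1-\pi_i)r_i^2}{(1-\pi_ir_i)^2}\Big\}\le e.$$
Under the law with density proportional to $\Lambda$ or to $\Lambda^2$, the $\delta_i$ remain independent, and $P(\delta_i=0)$ lies between $1-\pi_i$ and $4(1-\pi_i)$. Under either law, $\sigma=\sum_i(1-\delta_i)r_i$ therefore has mean in $[t/(4d),2t/d]$ and second moment at most $5t^2/d^2$. The Poisson moment formulas now give
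$$EN_1=J\lambda E(\Lambda\sigma)\ge\lambda t/36,$$
$$EN_2\le\frac{J^2\lambda^2}{2d}E(\Lambda^2\sigma)\le e\lambda^2t,\qquad EN_3=J\lambda^2E(\Lambda^2\sigma)\le2e\lambda^2t,$$
$$EN_1^2\le E\{(J\lambda\Lambda\sigma)^2+J\lambda\Lambda(\sigma^2+\sigma)\}\le21t^2.$$

*Conclusion.* Define
$$\alpha=B^2E\{(N_1-N_2)/8-K\kappa(N_2+N_3)\mid\mathscr T\},\qquad\beta=16B^4E(N_1^2\mid\mathscr T).$$
For small enough $\lambda$, there are $c_1,c_2>0$, depending only on $K$, $B$ and $\kappa$, such that $E(\alpha-c_2\beta/t)\ge c_1t$. Fix a family $\mathscr T$ with $\alpha\ge c_1t+c_2\beta/t$. This fixes the candidates.

Let $f$ be any estimator, which we may clip to $[-B,B]$. Put
$$W=\sum_{i\text{ covered}}(f_i-\mu_i)^2-K\kappa B^2(N_2+N_3).$$
Then $W\le L(f)-KL[\hat\mu\{\omega(z)\}]$. Averaging over the bits and the data, we have $EW\ge\alpha\ge c_1t$ and $EW_+^2\le\beta$. The Cauchy–Schwarz inequality gives
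$$P(W\ge\alpha/2)\ge\frac{\alpha^2}{4\beta}\ge c_1c_2.$$
Each of the two averaged lower bounds holds for some value of $z$, which proves (13). □

**Proof of Corollary 1** Theorem 1 shows that (i) implies (ii) and (iii).

If (i) fails, then $t_n\ge c_0x_n$ along a subsequence, for some $c_0>0$. Use the preceding construction on $G$ with $K=2$. Outside $G$, let the means be independent fair signs times $\theta$, where
$$\theta^2\sum_{i\notin G}a_i(1-\pi_i)=2x_n.$$
Since $\sum_{i\notin G}(1-\pi_i)\ge\nu_n/2-1$, we have $\theta\le B$ for large $n$. Let all candidates predict zero outside $G$. Every weighted average then has the same loss there, namely $L_0=\theta^2\sum_{i\notin G}a_i(1-\delta_i)$. Its mean is $2x_n$, and $L_0/(2x_n)\to1$ in probability. Thus $\xi_n\ge x_n$ and $P(L^*\ge x_n)\to1$ for all these means.

The loss of an estimator $f$ outside $G$ is at least
$$L_0-2\sum_{i\notin G}a_i(1-\delta_i)f_i\mu_i.$$
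Given the data and the bits, the last sum is symmetric about zero. So this loss is at least $L_0$ in conditional mean, and also with conditional probability at least $1/2$.

Combine this with the bounds on $W$, and average over bits and signs. With probability bounded away from zero,
$$L(f)\ge L_0+2(L^*-L_0)+ct_n\quad\text{and}\quad L_0\le3x_n.$$
In addition, $R(f)\ge2x_n+2(\xi_n-2x_n)+ct_n$ on average. Let $c'=\min(1,cc_0/3)$. Along the subsequence, some means therefore give $L(f)\ge(1+c')L^*$ with probability bounded away from zero, and some give $R(f)\ge(1+c')\xi_n$. Both (ii) and (iii) fail. □

**Proof of Theorem 3** We use standard cycle counts for a random graph just below its critical point; compare Flajolet et al. (1989). Let $\eta=C_0n^{-1/3}$ and $N=\lceil n/(1-\eta)\rceil$. Regard the units as edges whose endpoints are independent and uniform on $N$ vertices. Mark each edge independently with probability $\lambda\eta$. The constants $C_0$ and $\lambda\le1/2$ are chosen below.

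Given the graph, let $z\in\{0,1\}^n$ be uniform over the edge sets in which all degrees are even, and put $\mu_i=B(-1)^{z_i}$. The sign of an observed response reveals $z_i$. From now on, a cycle means a cycle of missing edges, including loops and double edges.

Given the data, $z$ is uniform on a coset of the binary space spanned by the cycles. Thus $\mu_i/B$ is a fair sign if edge $i$ lies on a cycle, and is determined otherwise. If $N_c$ edges lie on cycles, every estimator has average risk at least $B^2EN_c$.

The two candidates are the conditional means of $\mu$ given the data and each of the two parities of $\sum_{i\text{ marked}}z_i$. A candidate returns zero if its parity is impossible. Both are computed by Gaussian elimination.

Call a cycle odd if it has an odd number of marks. If there is exactly one odd cycle and it shares no vertex with another cycle, let $N_*$ be its length. Otherwise let $N_*=0$. The correct parity determines the means on such a cycle, so the correct candidate has average risk at most $B^2E(N_c-N_*)$.

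With $(N)_l$ denoting a falling factorial, the expected number of cycles of length $l$ is
$$\frac{(N)_l(n)_l}{2lN^{2l}}\le\frac{(1-\eta)^l}{2l}.\tag{19}$$
Hence $EN_c\le1/(2\eta)$. For $l\le1/\eta$ and large $n$, the left side of (19) is at least an absolute constant times $1/l$, and such a cycle is odd with probability at least $\lambda\eta l/2$. So the expected total length of the odd cycles is at least $c_1\lambda/\eta$, for an absolute constant $c_1>0$.

Two kinds of odd cycle must be removed from this count. The first kind is vertex-disjoint from another odd cycle. Any cycle of length $l$ is odd with probability at most $\lambda\eta l$, and the expected number of vertex-disjoint pairs is at most the product of the bounds in (19). The first kind therefore contributes at most $\lambda^2/(4\eta)$.

The second kind meets another cycle. It then has an additional path attached to it at both ends, and the two together have $l$ edges and $l-1$ vertices for some $l$. There are at most $l^2$ such shapes, each with expected count at most $N^{l-1}n^lN^{-2l}\le(1-\eta)^l/n$. The second kind contributes at most $\sum_ll^3(1-\eta)^l/n\le6/(n\eta^4)$.

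It follows that
$$EN_*\ge\eta^{-1}\big(c_1\lambda-\lambda^2/4-6/C_0^3\big).$$
Choose $\lambda$ small and then $C_0$ large. For a small absolute constant $c>0$, we obtain
$$E\{N_c-(1+c)(N_c-N_*)\}\ge EN_*-cEN_c\ge cn^{1/3}.$$
Fix a marked graph for which the conditional expectation of the quantity in braces is at least $cn^{1/3}$. For every estimator $f$, the average over $z$ of $R(f)-(1+c)\xi_n$ is then at least $cB^2n^{1/3}$, which proves the theorem. □
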